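\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\ad}{ad}

\title{Exact Body Frames and Least Error Angles\\ for Gait Families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The corrected body velocity integral (cBVI) predicts the displacement of a gait from an area integral. Its error depends on amplitude, starting phase, and body frame. We ask when a single frame removes this error from a whole family of gaits. For any smooth nested family whose displacements stay in the domain of the logarithm (in the plane, less than a full turn per cycle), we construct a frame in which the cBVI is exact at every amplitude and phase. When gaits cross, error can be unavoidable. For a compact family of planar gaits with no net rotation, the least achievable spread of displacement direction over starting phase equals $\lambda$, the greatest long-run turning per switch between those gaits. With two shape variables, $\lambda<\pi$, and explicit independence and nondegeneracy conditions, the least relative error of the cBVI is $\sin(\lambda/2)$. For nondegenerate finite families in general position, gaits with net rotation add exactly one obstruction: a planar linkage that must assemble. We evaluate $\lambda$ to leading order in amplitude for the Purcell swimmer.
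\end{abstract}

\section{Introduction}\label{sec:intro}
A robot seldom relies on one gait. It takes long steps to cover ground, short steps to hold a position, and curved steps to steer. Planners therefore work with \emph{families} of gaits \cite{choi}, and they need a displacement model that is accurate over the whole family.

Geometric mechanics supplies such a model. From the local connection $\A$ of a system, it estimates the displacement over a gait $\phi$ as
\begin{equation}\label{eq:cbvi}
 g_\phi\approx\exp\Big(\underbrace{\iint_\phi d\A+[\A_1,\A_2]}_{\text{cBVI}}\Big).
\end{equation}
The accuracy of \eqref{eq:cbvi} depends on the body frame. The usual choice is the minimum perturbation coordinates of Hatton and Choset \cite{hc11,hc15}, which make $\A$ small on average.

Bass, Ramasamy, and Hatton \cite{bass} estimated the third order error in \eqref{eq:cbvi}. They observed that when a gait has no net rotation, its true displacement moves along a circular arc as the starting phase varies, and they measured this effect by an \emph{error angle}. For concentric circular gaits of the Purcell swimmer, minimum perturbation coordinates shorten these arcs without closing them, so an error tolerance becomes a limit on gait diameter. Gaits with net rotation were left open.

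Later work optimizes the frame numerically near a single gait \cite{yang}, and compares the zero contours of the integrand with true optimal gaits \cite{wiezel}. In both, \eqref{eq:cbvi} remains an approximation. Non-abelian Stokes theorems are exact \cite{kmr,christiansen}, but they use a surface ordering or place loop-dependent transports in the integrand. The exact instances of \eqref{eq:cbvi} that we know from the literature are commutative ones, such as the differential drive car in a nonrotating frame \cite{hc11}.

In this paper, we ask whether one frame can collapse all the arcs of a family onto the cBVI. The answer depends on whether the gaits cross.

For \emph{nested} gaits it can. On any Lie group, provided that the displacements lie in the domain of the logarithm, there is a smooth frame in which \eqref{eq:cbvi} is an equality for every gait of the family and every starting phase (Theorem~\ref{thm:exact}). For the Purcell circles of \cite{bass}, this holds with no limit on diameter.

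For \emph{crossing} gaits there is a physical obstruction. Even if no gait in a compact planar family has net rotation, the system may turn by switching gaits where they meet. Let $\lambda$ be the greatest long-run turning per switch. We prove that
\begin{equation}\label{eq:main}
 \inf_{\text{frames}}\ \max_{\text{gaits}}\ (\text{opening angle of the arc})=\lambda
\end{equation}
(Theorem~\ref{thm:arc}). With two shape variables, $\lambda<\pi$, and the independence and nondegeneracy conditions of Theorem~\ref{thm:error}, the least error angle is $\lambda/2$ and the least relative error is $\sin(\lambda/2)$. Theorem~\ref{thm:finite} adds gaits with net rotation, for nondegenerate finite families in general position. None of these results truncates a series.

The proofs borrow standard tools. Theorem~\ref{thm:exact} combines Floquet factorization, the radial gauge, and the averaging of a connection over a circle action, as used for the Hannay--Berry connection \cite{montgomery}. Theorem~\ref{thm:arc} adapts the duality between cycle means and potentials, familiar from graph theory \cite{karp} and from Ma\~n\'e's critical value \cite{cipp}.

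We fix notation in \S\ref{sec:model} and construct exact frames in \S\ref{sec:exact}. Crossing gaits are treated in \S\ref{sec:bound}, examples in \S\ref{sec:app}, and remaining questions in \S\ref{sec:conclusion}.

\section{Model Background}\label{sec:model}

\subsection{Model}
A system has a position $g$ in a Lie group $G$, written in matrix notation, and a shape $r$ in a convex open set $R\subset\mathbb R^n$. It moves according to $g^{-1}\dot g=\A(\dot r)$, where $\A$ is a smooth one-form with values in the Lie algebra $\mathfrak g$. The total Lie bracket is the two-form
\[
 D\A(v,w)=d\A(v,w)+[\A(v),\A(w)].
\]
The \emph{transport} $\Gamma$ along a shape path is the position reached from the identity $e$. Transports along successive paths multiply from left to right.

A \emph{frame} is a smooth map $h:R\to G$, which replaces $g$ by $gh(r)$. For a path from $r_0$ to $r_1$,
\begin{equation}\label{eq:frame}
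\begin{gathered}
 \A^h=h^{-1}\A h+h^{-1}dh,\qquad D\A^h=h^{-1}(D\A)h,\\
 \Gamma^h=h(r_0)^{-1}\,\Gamma\,h(r_1).
\end{gathered}
\end{equation}
Changes of frame compose as $(\A^h)^{h'}=\A^{hh'}$.

\subsection{Gaits}
A gait is a $2\pi$-periodic curve $\phi$ in $R$. Its displacement $g_\phi(\Phi)$ from starting phase $\Phi$ is the transport over $[\Phi,\Phi+2\pi]$. Its cBVI, $C_\phi=\iint_\phi D\A$, does not depend on $\Phi$. A frame is \emph{exact} for a family if
\[
 g_\phi(\Phi)=\exp C_\phi
\]
in that frame, for every gait $\phi$ in the family and every $\Phi$.

\subsection{Planar Systems}
We write an element of $SE(2)$ as $(\theta,z)$, acting on $\mathbb C$ by $x\mapsto e^{i\theta}x+z$. The angle $\theta$ is kept as a real number, so that full turns are counted. No frames are lost by this convention, because $R$ is simply connected.

Write $\A=(\omega,a)$, with $\omega$ real and $a$ complex. Then $D\A=(\kappa,f)$, where $\kappa=d\omega$ and $f=da+i\omega\wedge a$. For $h=(\beta,p)$, \eqref{eq:frame} becomes
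\begin{equation}\label{eq:planar}
\begin{aligned}
 \omega^h&=\omega+d\beta, & a^h&=e^{-i\beta}(a+i\omega p+dp),\\
 \kappa^h&=\kappa, & f^h&=e^{-i\beta}(f+i\kappa p).
\end{aligned}
\end{equation}
When $n=2$ we identify $\kappa$ and $f$ with their densities.

By Stokes' theorem, the cBVI always gives the correct net rotation $\Theta_\phi$. We may therefore write
\[
 g_\phi(\Phi)=(\Theta_\phi,z_\phi(\Phi)),\qquad C_\phi=(\Theta_\phi,\zeta_\phi).
\]
A gait is \emph{straight} if $\Theta_\phi=0$. Its heading $\theta_\phi(t)=\int_0^t\omega(\dot\phi)$ is then periodic. A change of phase conjugates $g_\phi$ by a transport, so
\begin{equation}\label{eq:arc}
 z_\phi(\Phi)=e^{-i\theta_\phi(\Phi)}z_\phi(0).
\end{equation}
This is the arc observed in \cite{bass}. Its \emph{opening} is $\max\theta_\phi-\min\theta_\phi$.

For $z_\phi\ne0$, the \emph{error angle} is the angle in $[0,\pi]$ between $z_\phi(\Phi)$ and $\zeta_\phi$, taken to be $\pi$ if $\zeta_\phi=0$. The \emph{relative error} is $|z_\phi(\Phi)-\zeta_\phi|/|z_\phi|$. The error of a family in a given frame means the supremum over its gaits and phases.

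\section{Exact Frames for Nested Gaits}\label{sec:exact}

\subsection{Construction}
Let $J$ be a real $n\times n$ matrix with $e^{2\pi J}=I$, and suppose that $R$ is invariant under $E_t=e^{tJ}$. Write $\langle\cdot\rangle$ for the mean over $t\in[0,2\pi]$. Then $P=\langle E_t\rangle$ projects onto the shapes fixed by every $E_t$. The gait $\phi_r(t)=E_tr$ oscillates about $Pr$, and its smaller copies sweep out the surface
\[
 \sigma_r(s,t)=Pr+sE_t(r-Pr),\qquad 0\le s\le1,
\]
over which we take its cBVI.

We call $\{\phi_r\}_{r\in R}$ a \emph{nested family}. We use the same term for its image under a diffeomorphism, since transports and surface integrals do not depend on shape coordinates. For $n=2$, this covers concentric circles and their smooth deformations, with the cBVI taken over the enclosed region. For $n=3$, it covers a traveling wave with variable amplitude and a variable steering offset.

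Fix an open, conjugation-invariant neighborhood $U$ of $0\in\mathfrak g$ on which $\exp$ is a diffeomorphism onto its image, and call the inverse $\log$. For planar systems,
\begin{equation}\label{eq:exp}
 \exp(\Theta,\zeta)=\Big(\Theta,\frac{e^{i\Theta}-1}{i\Theta}\,\zeta\Big),
\end{equation}
so we may take $U=\{|\Theta|<2\pi\}$.

\begin{theorem}\label{thm:exact}
Suppose that every gait in a nested family has displacement in $\exp U$. Then there is a smooth frame in which
\begin{enumerate}
\item[(i)] each gait has constant body velocity, and
\item[(ii)] $\langle\A(\partial_s\sigma_r)\rangle=0$ for all $r$ and $s$.
\end{enumerate}
Every frame with these two properties is exact for the family.
\end{theorem}

\begin{proof}
\emph{Exactness.} Assume (i) and (ii), and put $A_s=\A(\partial_s\sigma_r)$. By (i), $\A(\partial_t\sigma_r)=X(s)$ is independent of $t$, and $X(0)=0$. Hence
\[
 D\A(\partial_s\sigma_r,\partial_t\sigma_r)=X'(s)-\partial_tA_s+[A_s,X(s)].
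\]
The second term has zero mean by periodicity, and the third by (ii). Thus $C_{\phi_r}=2\pi X(1)$. The gait has constant body velocity $X(1)$, so its displacement from any phase is $\exp(2\pi X(1))$.

\emph{Removing the drift.} Let $\Gamma_t(r)$ be the transport along $\phi_r$ over $[0,t]$, in the original frame. Then
\begin{equation}\label{eq:cocycle}
 \Gamma_{t+t'}(r)=\Gamma_t(r)\,\Gamma_{t'}(E_tr).
\end{equation}
The function $Z=\frac1{2\pi}\log\Gamma_{2\pi}$ is smooth on $R$. Expanding $\Gamma_{t+2\pi}$ in both orders gives $\Gamma_{2\pi}\circ E_t=\Gamma_t^{-1}\Gamma_{2\pi}\Gamma_t$. Since $U$ is conjugation invariant,
\begin{equation}\label{eq:Z}
 Z\circ E_t=\Gamma_t^{-1}Z\,\Gamma_t.
\end{equation}
Define $K_t=\exp(-tZ)\Gamma_t$. Equations \eqref{eq:cocycle} and \eqref{eq:Z} give
\begin{equation}\label{eq:K}
 K_{t+t'}=K_t\,(K_{t'}\circ E_t),\qquad K_{2\pi}=e.
\end{equation}
At fixed shapes, $K_t=e$ for all $t$.

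\emph{Averaging.} For any $\mathfrak g$-valued one-form $\B$, set
\[
 \tau_t\B=(E_t^*\B)^{K_t^{-1}}.
\]
These maps are affine in $\B$. By \eqref{eq:K}, $\tau_t\tau_{t'}=\tau_{t+t'}$ and $\tau_{2\pi}$ is the identity. The smooth form $\widehat\A=\langle\tau_t\A\rangle$ therefore satisfies $\tau_t\widehat\A=\widehat\A$. For any frame $h$, put $h_t=K_t\,(h\circ E_t)$. The definitions give
\begin{equation}\label{eq:equiv}
 (\tau_t\B)^{h_t}=E_t^*(\B^h).
\end{equation}

\emph{The frame.} Let $h(r)$ be the inverse of the $\widehat\A$-transport along the segment from $Pr$ to $r$. Solutions of differential equations depend smoothly on parameters, so $h$ is smooth on all of $R$, including the fixed shapes. Let $\xi$ be the vector field $\xi(r)=r-Pr$. By \eqref{eq:frame}, $h$ is the unique frame such that
\begin{equation}\label{eq:radial}
 h=e\ \text{at fixed shapes},\qquad \widehat\A^h(\xi)=0.
\end{equation}
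The field $\xi$ is invariant under $E_t$. Applying \eqref{eq:equiv} to $\widehat\A$ shows that $h_t$ also satisfies \eqref{eq:radial}, so $h_t=h$. Rearranged, this says
\[
 \Gamma_t^h=h^{-1}\Gamma_t\,(h\circ E_t)=\exp(t\,h^{-1}Zh),
\]
which is (i). A change of frame is affine and commutes with averaging, so \eqref{eq:equiv} also gives
\[
 \widehat\A^h=\langle(\tau_t\A)^{h_t}\rangle=\langle E_t^*\A^h\rangle.
\]
Evaluate both sides on $\xi$ at $\sigma_r(s,0)$ and use \eqref{eq:radial}. This gives (ii) for $s>0$, and continuity gives it for $s=0$.
\end{proof}

The planar threshold of $2\pi$ is sharp. If a gait has $\Theta_\phi=2\pi$ and $z_\phi\neq0$, then \eqref{eq:exp} predicts zero translation in every frame, while $|z_\phi|$ is the same in every frame.

\subsection{Planar Formulas}
For a planar system with concentric circular gaits, the frame can be found by quadrature. Use polar coordinates $(s,t)$, with subscripts denoting components of one-forms, and let $\Theta(s)$ be the net rotation. By \eqref{eq:planar}, conditions (i) and (ii) on the orientation are
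\begin{equation}\label{eq:beta}
 \partial_t\beta=\frac{\Theta}{2\pi}-\omega_t,\qquad
 \frac{d}{ds}\langle\beta\rangle=-\langle\omega_s\rangle .
\end{equation}
Put $\tilde a=e^{-i\beta}a$ and $\tilde p=e^{-i\beta}p=\sum_m\tilde p_m(s)e^{imt}$. Then $a^h=\tilde a+d\tilde p+i\omega^h\tilde p$, and the conditions on the position are
\begin{equation}\label{eq:p}
\begin{aligned}
 \tilde p_m&=\frac{i\langle e^{-imt}\tilde a_t\rangle}{m+\Theta/2\pi}\qquad(m\ne0),\\
 \tilde p_0'&=-\langle\tilde a_s+i\omega^h_s(\tilde p-\tilde p_0)\rangle.
\end{aligned}
\end{equation}
With $\beta=p=0$ at the center, these equations determine the frame. The first denominator to vanish does so at a full turn.

\subsection{Gradients}
Gait optimizers also use the derivative of the cBVI. For a variation $\eta(t)$ of a gait, this is $\delta C=\int_0^{2\pi}D\A(\eta,\dot\phi)\,dt$.

\begin{proposition}\label{prop:grad}
In the frame of Theorem~\ref{thm:exact}, let $\phi$ be a gait of the family, with body velocity $X$. For every smooth variation of $\phi$, including those that leave the family,
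\[
 \delta\log g_\phi-\delta C\in[X,\mathfrak g].
\]
\end{proposition}

\begin{proof}
Let $g(t)=\exp(tX)$. The equation of motion gives
\[
 \frac{d}{dt}\big(\delta g\,g^{-1}-g\A(\eta)g^{-1}\big)=g\,D\A(\eta,\dot\phi)\,g^{-1}.
\]
Integrating over one period,
\begin{multline*}
 \delta g_\phi\,g_\phi^{-1}=\int_0^{2\pi}e^{t\ad X}D\A(\eta,\dot\phi)\,dt\\
 +(e^{2\pi\ad X}-1)\A(\eta(0)).
\end{multline*}
The left side equals $\int_0^1e^{2\pi s\ad X}(\delta\log g_\phi)\,ds$, by the formula for the derivative of $\exp$. Modulo $[X,\mathfrak g]$, every $e^{t\ad X}$ acts as the identity, and the claim follows.
\end{proof}

For a straight planar gait with $z_\phi\ne0$, the space $[X,\mathfrak g]$ consists of the translations perpendicular to $z_\phi$. The cBVI thus gives the exact gradient of step length, as well as that of net rotation, at each such gait of the family.

\section{Error Angle Bound}\label{sec:bound}
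We now allow gaits to cross. All systems in this section are planar.

\subsection{Turning by Switching}
Let $\F$ be a family of straight gaits that is compact in the $C^1$ topology. A \emph{leg} follows one gait $\phi\in\F$ from a phase $t$ to a phase $t'$, and its \emph{turn} is $\theta_\phi(t')-\theta_\phi(t)$. Since $\theta_\phi$ is periodic, every leg can be run forward in time. A \emph{chain} is a sequence of legs, each beginning at the shape where the previous one ended.

Let $W_m\ge0$ be the largest total turn of a chain of $m$ legs. In particular, $W_1$ is the largest arc opening in the family. Since $W_{m+m'}\le W_m+W_{m'}$, the \emph{turning per switch}
\begin{equation}\label{eq:lambda}
 \lambda=\lim_{m\to\infty}\frac{W_m}{m}=\inf_m\frac{W_m}{m}
\end{equation}
exists. A change of frame alters the turn of a chain only by the difference of $\beta$ at its two ends, so $\lambda$ does not depend on the frame.

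A closed chain can be repeated. Reversing the order of its legs and exchanging their ends negates its turn. Hence every closed chain of $m$ legs satisfies
\begin{equation}\label{eq:closed}
 |\text{total turn}|\le m\lambda .
\end{equation}

\begin{theorem}\label{thm:arc}
For any compact family of straight gaits, with any number of shape variables, $\inf_hW_1^h=\lambda$.
\end{theorem}

\begin{proof}
By \eqref{eq:lambda}, $W_1^h\ge\lambda$ in every frame. For the converse, fix $\epsilon>0$ and choose $m$ with $W_m<m(\lambda+\epsilon)$.

Consider sequences of legs that need not join up. A \emph{gap} is the distance from the end of one leg to the start of the next. For $L>0$, give a sequence of $j$ legs the score
\[
 \text{total turn}-L\cdot(\text{sum of gaps})-j(\lambda+\epsilon).
\]
For some $L$, every sequence of $m$ legs has score at most zero. Otherwise there would be sequences of positive score as $L\to\infty$, with gaps summing to at most $mW_1/L$. By compactness, a subsequence would converge to a chain with turn at least $m(\lambda+\epsilon)$, a contradiction. Fix such an $L$. Splitting an arbitrary sequence into blocks of $m$ legs and a remainder shows that its score is at most $mW_1$.

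For $r\in\mathbb R^n$, define
\[
 b(r)=\sup\big(\text{score}-L\,|r-\text{initial shape}|\big),
\]
where the supremum is over all nonempty sequences. This function is finite and $L$-Lipschitz. If a leg goes from $r$ to $r'$ with turn $w$, placing it in front of any sequence shows that
\[
 b(r)\ge w-(\lambda+\epsilon)+b(r').
\]
Mollify $b$ to obtain a smooth $\beta$ with $|\beta-b|\le\epsilon$. In the frame $(\beta,0)$, the leg has turn $w+\beta(r')-\beta(r)\le\lambda+3\epsilon$. Hence $W_1^h\le\lambda+3\epsilon$.
\end{proof}

It follows that if all $z_\phi$ are nonzero, then in every frame
\begin{equation}\label{eq:lower}
 \text{error angle of }\F\ \ge\ \min(\lambda/2,\pi).
\end{equation}
Indeed, suppose that the error angle is $\alpha<\pi$. Then $\arg(z_\phi(\Phi)/\zeta_\phi)\in[-\alpha,\alpha]$ is continuous in $\Phi$. By \eqref{eq:arc} it differs from $-\theta_\phi(\Phi)$ by a constant, so $W_1\le2\alpha$.

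In particular, by \eqref{eq:closed}, one region with $\iint\kappa\ne0$ bounded by finitely many legs is enough to rule out an exact frame.

\subsection{Least Error}
The orientation of the frame controls the arcs. Its position has no effect on them, and is still free to place the cBVI. By \eqref{eq:planar}, shifting the frame by $(0,-i\psi)$, with $\psi$ smooth and complex valued, gives
\begin{equation}\label{eq:shift}
 \zeta_\phi\longmapsto\zeta_\phi+\iint_\phi\kappa\psi .
\end{equation}

Let $n=2$, and consider simple counterclockwise gaits with interiors $D_\phi$. We call a compact family \emph{independent} if no nonzero finite signed measure $\mu$ on it satisfies $\int\mathbf 1_{D_\phi}\,d\mu(\phi)=0$ almost everywhere. Two kinds of independent family will be used.
\begin{itemize}
\item Finitely many smooth embedded gaits, any two of which meet in finitely many points. Here the sum jumps by $\mu(\{\phi\})$ across $\phi$, so each weight must vanish.
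\item A compact set of translates of one gait. Here the condition reads $\mu*\mathbf 1_D=0$. Both Fourier transforms are entire and that of $\mathbf 1_D$ is not identically zero, so $\mu=0$.
\end{itemize}

\begin{theorem}\label{thm:error}
Let $n=2$, and suppose that $\kappa\ne0$ almost everywhere. Let $\F$ be a compact independent family of straight gaits with all $z_\phi\ne0$ and $\lambda<\pi$. Then the infimum over frames of the error angle is $\lambda/2$, and that of the relative error is $\sin(\lambda/2)$.
\end{theorem}

\begin{proof}
The first lower bound is \eqref{eq:lower}. In every frame, some arc has opening at least $\lambda$, so it contains two points at distance $2|z_\phi|\sin(\lambda/2)$. One of them is at least half that distance from $\zeta_\phi$. This is the second lower bound.

For the upper bounds, we first show that the functions $\phi\mapsto\iint_\phi\kappa\psi$, with $\psi$ smooth, are dense in the continuous functions on $\F$. Suppose that a measure $\mu$ annihilates all of them. By Fubini's theorem, $\kappa\int\mathbf 1_{D_\phi}d\mu=0$ almost everywhere, so $\mu=0$. Density follows from the Hahn--Banach theorem, applied to real and imaginary parts. By \eqref{eq:shift}, we can therefore make $\zeta_\phi$ uniformly close to any continuous function of $\phi$ without moving any arc.

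Use Theorem~\ref{thm:arc} to choose an orientation with $W=W_1<\pi$ as close to $\lambda$ as desired. The arc midpoint
\[
 m_\phi=e^{-i(\max\theta_\phi+\min\theta_\phi)/2}z_\phi(0)
\]
is continuous in $\phi$ and bounded away from zero. Each true displacement has the form $e^{i\alpha}m_\phi$ with $|\alpha|\le W/2$. Approximating $m_\phi$ gives an error angle of at most $W/2$, up to an arbitrarily small amount. Approximating $m_\phi\cos(W/2)$ does the same for a relative error of $\sin(W/2)$, because
\[
 \big|e^{i\alpha}-\cos\tfrac W2\big|^2
 =1-2\cos\alpha\cos\tfrac W2+\cos^2\tfrac W2\le\sin^2\tfrac W2 .
\]
Letting $W\to\lambda$ completes the proof.
\end{proof}

\subsection{Gaits with Net Rotation}
A gait is \emph{turning} if $\Theta_\phi\notin2\pi\mathbb Z$. Its displacement and its estimate $\exp C_\phi$ are then rotations through the same angle, about the respective centers
\[
 c_\phi(\Phi)=\frac{z_\phi(\Phi)}{1-e^{i\Theta_\phi}},\qquad
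 \hat c_\phi=\frac{i\zeta_\phi}{\Theta_\phi}.
\]
We measure the discrepancy by the \emph{center error} $|c_\phi(\Phi)-\hat c_\phi|$. A change of frame acts on the true center by
\begin{equation}\label{eq:center}
 c^h=e^{-i\beta}(c-p),
\end{equation}
with $(\beta,p)$ evaluated at the starting shape.

Let $n=2$, and take smooth embedded counterclockwise gaits $\phi_1,\dots,\phi_N$ in \emph{general position}: they meet transversally, and no three share a point. If turning gaits $i$ and $j$ cross at a shape $q$, start both at $q$ and let
\[
 d_q=|c_i(q)-c_j(q)|.
\]
By \eqref{eq:center}, this length does not depend on the frame.

Form a linkage with a joint $x_j\in\mathbb C$ for each turning gait and a bar of length $d_q$ for each such crossing. Its \emph{misfit} is
\begin{equation}\label{eq:misfit}
 \gamma=\min_{(x_j)}\ \max_q\ \big|\,|x_i-x_j|-d_q\big|,
\end{equation}
or zero if there are no bars. The minimum exists, because sublevel sets are compact once one joint in each connected component is pinned. The linkage can be assembled in the plane exactly when $\gamma=0$.

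\begin{theorem}\label{thm:finite}
Let $n=2$, and suppose that $\kappa\neq0$ almost everywhere. Take a finite family in general position, in which each gait is either turning, or straight with $z_\phi\ne0$. Let $\lambda$ be the turning per switch of the straight gaits (zero if there are none). Then there is one frame in which
\begin{enumerate}
\item[(i)] the straight gaits have $|\zeta_\phi|=|z_\phi|$ and error angle at most $\min(\lambda/2,\pi)$, and
\item[(ii)] the turning gaits have center error at most $\gamma/2$.
\end{enumerate}
No frame improves either bound. In particular, an exact frame exists if and only if $\lambda=\gamma=0$.
\end{theorem}

\begin{proof}
\emph{Lower bounds.} The first is \eqref{eq:lower}. For the second, in any frame,
\[
 \big||\hat c_i-\hat c_j|-d_q\big|\le|c_i(q)-\hat c_i|+|c_j(q)-\hat c_j|.
\]
Taking $x_j=\hat c_j$ in \eqref{eq:misfit} shows that the center error is at least $\gamma/2$.

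\emph{Extension.} Smooth functions on the gaits that agree at crossings extend smoothly to $R$. Near a crossing, choose coordinates in which the two gaits are the axes, and extend $F$ by $F(x,0)+F(0,y)-F(0,0)$. A partition of unity joins the local extensions.

\emph{Straight gaits.} Let $V$ be the set of crossings between two straight gaits. For $q\in V$, let $b(q)$ be the supremum of $(\text{total turn}-m\lambda)$ over chains of $m\ge0$ legs that start at $q$ and have all leg endpoints in $V$. By \eqref{eq:closed}, deleting a closed subchain never lowers this quantity, so $b$ is finite. As before, a leg from $q\in V$ to $q'\in V$ with turn $w$ satisfies
\[
 w+b(q')-b(q)\le\lambda .
\]
On each straight gait $\phi_j$, the values of $\theta_j+b\circ\phi_j$ at the points of $V$ therefore lie in a closed interval of length $\lambda$. Choose a smooth periodic function $\vartheta_j$ that takes these values and stays in the interval. Set $\beta=\vartheta_j-\theta_j$ along $\phi_j$. The two definitions at $q\in V$ both equal $b(q)$. With this orientation, every arc has opening at most $\lambda$.

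\emph{Turning gaits.} Let $(x_j)$ attain \eqref{eq:misfit}. At a crossing $q$ of turning gaits $i$ and $j$, move $x_i$ and $x_j$ symmetrically along a line through both until they are $d_q$ apart. The resulting points $y_i(q)$ and $y_j(q)$ are within $\gamma/2$ of $x_i$ and $x_j$. Choose $(\beta(q),p(q))$ so that \eqref{eq:center} sends $c_i(q),c_j(q)$ to $y_i(q),y_j(q)$. No straight gait passes through $q$, so $\beta$ has a smooth extension with all the values prescribed so far.

On each turning gait, extend the values $y_j(q)$ to a smooth loop $y_j$ in the closed disc of radius $\gamma/2$ about $x_j$, and set $p=c_j-e^{i\beta}y_j$. These definitions agree at crossings, so $p$ also extends. In the frame $(\beta,p)$, the true center of gait $j$ is $y_j$.

\emph{Placing the cBVI.} Apply \eqref{eq:shift} with $\psi$ supported away from the gaits. This changes no true displacement. The map $\psi\mapsto(\iint_{\phi_j}\kappa\psi)_j$ is onto $\mathbb C^N$, since a linear relation among its components would contradict independence. We may thus put $\zeta_j$ at the arc midpoint for each straight gait, and $\hat c_j=x_j$ for each turning gait. This gives (i) and (ii).
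\end{proof}

Every choice of bar lengths $d_q\ge0$ on a given arrangement of gaits comes from some system. Choose $\omega$ with $\kappa$ a small nonzero constant, so that all the gaits are turning. Choose smooth loops $c_j$ with the required distances at crossings. By transversality there is a smooth one-form $a$ with
\[
 a(\dot\phi_j)=-\dot c_j-i\omega(\dot\phi_j)c_j .
\]
This equation says that $c_j$ is stationary in the world, so it is the true center of gait $j$.

\section{Application of Bound}\label{sec:app}

\subsection{Systems}
We return to the two systems of \cite{bass}. For the differential drive car, $\omega$ is exact. A frame with $\omega=0$ removes all brackets, and $\lambda=0$ for every compact family, in agreement with \cite{hc11}.

For the Purcell swimmer \cite{purcell}, take three unit links with normal drag twice the tangential drag. Let the outer links have slope angles $\alpha_\pm=v\pm u$ relative to the middle link, so that $u$ measures C-shaped bending and $v$ measures S-shaped bending. A circle of radius $\rho$ in $r=(u,v)$ is a circle of diameter $2\sqrt2\rho$ in the joint angles.

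Let the middle link have body velocity $(X,Y,\Omega)$, and put $V_\pm=Y\pm\Omega/2$. The centers of the outer links have tangential and normal velocities
\begin{align*}
 T_\pm&=X\cos\alpha_\pm+V_\pm\sin\alpha_\pm,\\
 N_\pm&=-X\sin\alpha_\pm+V_\pm\cos\alpha_\pm\pm\tfrac12(\Omega+\dot\alpha_\pm).
\end{align*}
Force and torque balance amount to minimizing the dissipation
\[
 X^2+2Y^2+\tfrac16\Omega^2+\sum_\pm\big(T_\pm^2+2N_\pm^2+\tfrac16(\Omega+\dot\alpha_\pm)^2\big)
\]
over $(X,Y,\Omega)$. The minimizer is analytic in $r$. Reflection across the middle link shows that the coefficients of $X$ are odd in $r$, while those of $Y$ and $\Omega$ are even.

At $r=0$, the minimizer has $Y=-\dot u/3$ and $\Omega=-14\dot v/27$, so
\[
 V_\pm=-\tfrac13\dot u\mp\tfrac7{27}\dot v,\qquad
 N_\pm=\tfrac16\dot u\mp\tfrac1{54}\dot v.
\]
With these values, the linear part $X_1$ of $X$ and the quadratic part $\Omega_2$ of $\Omega$ satisfy
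\begin{align*}
 3X_1&=\textstyle\sum_\pm\alpha_\pm(2N_\pm-V_\pm)=\tfrac43v\dot u+\tfrac49u\dot v,\\
 \tfrac92\Omega_2&=3uX_1+\tfrac12\textstyle\sum_\pm\pm\alpha_\pm^2(V_\pm+N_\pm).
\end{align*}
It follows that
\begin{equation}\label{eq:omega}
 \omega=\tfrac29uv\,du+\big(-\tfrac{14}{27}+\tfrac1{27}u^2-\tfrac5{81}v^2\big)dv+O(|r|^4),
\end{equation}
and that
\[
 \kappa=ku+O(|r|^3),\qquad k=-\tfrac4{27},\qquad f(0)=-\tfrac{10}{81}.
\]
In particular, $\kappa\ne0$ almost everywhere, and small circles near the origin have $z_\phi\neq0$.

The map $r\mapsto-r$ negates $\omega$. The map $u\mapsto-u$, which exchanges the outer links, preserves it. Hence gaits with $\phi(t+\pi)=-\phi(t)$ are straight, and so are circles centered on the $v$ axis.

\subsection{Concentric Circles}
Every circle centered at the origin is straight, so Theorem~\ref{thm:exact} applies at all amplitudes. One frame collapses all of these arcs onto the cBVI. By \eqref{eq:beta} and \eqref{eq:omega}, its orientation relative to the middle link is
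\[
 \beta=\tfrac{14}{27}v-\tfrac1{27}u^2v+\tfrac{17}{243}v^3+O(|r|^5).
\]
Indeed, this choice gives $\omega^h=\tfrac4{27}v(u\,du+v\,dv)+O(|r|^4)$, whose leading term vanishes along each circle.

For comparison, the minimum perturbation orientation on the disc $|r|\le\rho$ minimizes $\iint|\omega+d\beta|^2$. It gives $\omega^h=\chi_u\,dv-\chi_v\,du$, where $\Delta\chi=\kappa$ and $\chi=0$ on the boundary. The solution for $\kappa=ku$ is $ku(|r|^2-\rho^2)/8$. By the maximum principle, the remainder in $\kappa$ changes the normal derivative by $O(\rho^4)$. The heading on the boundary circle is thus $\frac14k\rho^3\sin t+O(\rho^5)$, and its arc has opening
\begin{equation}\label{eq:mp}
 \tfrac2{27}\rho^3+O(\rho^5).
\end{equation}

\subsection{All Centered Sinusoidal Gaits}
Now allow every gait $r(t)=r_1\cos t+r_2\sin t$ that stays in $|r|\le\rho$. We show that
\begin{equation}\label{eq:sinus}
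 \lambda=\tfrac4{81}\rho^3+O(\rho^5).
\end{equation}
By Theorem~\ref{thm:arc}, this is the least achievable opening. To leading order, it is two thirds of \eqref{eq:mp}.

Exact forms do not affect $\lambda$, and the remainder in \eqref{eq:omega} changes each turn by $O(\rho^5)$. We may therefore replace $\omega$ by any primitive of $ku\,du\wedge dv$.

A half circle and the diameter $u=0$ form a closed chain of two legs, with turn $\pm\frac23k\rho^3$. By \eqref{eq:closed}, $\lambda\ge|k|\rho^3/3$.

For the reverse inequality, take
\[
 \omega=\tfrac k3u(u\,dv-v\,du)-\tfrac k6\rho^2\,dv .
\]
Along each gait, $\nu=u\dot v-v\dot u$ and $S=rr^T+\dot r\dot r^T$ are constant. For a unit vector $w$, we have $w^TSw=\max_t(w\cdot r(t))^2$, so $0\le S\le\rho^2I$. Up to a constant, the heading is
\[
 -\tfrac k3\big(\nu\dot u+\tfrac12\rho^2v\big)
 =-\tfrac k3\begin{bmatrix}1&0\end{bmatrix}\big(S-\tfrac12\rho^2I\big)\begin{bmatrix}-v\\u\end{bmatrix}.
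\]
Its magnitude is at most $|k|\rho^3/6$. Hence $\lambda\le W_1\le|k|\rho^3/3$, which proves \eqref{eq:sinus}.

\subsection{Offset Circles}
Finally, take the circles $(\rho\cos t,\,v_0+\rho\sin t)$ with $|v_0|\le\rho$. With the primitive $\omega=k(\frac12u^2-\frac38\rho^2)\,dv$, each has heading $\frac1{24}k\rho^3\sin3t$. Thus $\lambda\le|k|\rho^3/12$ for this primitive.

The following three legs form a closed chain through the shapes $(0,0)$, $(\frac{\sqrt3}2\rho,-\frac12\rho)$, and $(\frac{\sqrt3}2\rho,\frac12\rho)$:
\[
\begin{array}{c|ccc}
 v_0&-\rho&0&\rho\\\hline
 \text{initial phase}&\pi/2&-\pi/6&-\pi/6\\
 \text{final phase}&\pi/6&\pi/6&-\pi/2
\end{array}
\]
Each leg takes $\sin3t$ from $-1$ to $1$, so \eqref{eq:closed} gives equality. For the swimmer, therefore, $\lambda=\rho^3/81+O(\rho^5)$.

The family consists of translates, so Theorem~\ref{thm:error} applies for small $\rho$. Over all body frames, the least relative error of the cBVI is
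\[
 \sin(\lambda/2)=\frac{\rho^3}{162}+O(\rho^5).
\]
The same expansion holds for the three circles in the table alone.

In contrast, any two circles of this family have $\lambda=0$ exactly. By the symmetry $u\mapsto-u$, the heading of the middle link on each circle depends only on $v$. Two distinct circles meet at a single value of $v$, so no turning occurs between one change of circle and the next. The error on any two of these gaits can thus be made arbitrarily small, while the error on the three in the table cannot.

\section{Conclusion}\label{sec:conclusion}
The growth of cBVI error with amplitude, and its dependence on phase, can both be removed from a nested family whose displacements stay in the domain of the logarithm. For the crossing families treated here, the error that remains is set by how the gaits combine. Straight gaits contribute their turning per switch, and turning gaits contribute the misfit of a linkage of rotation centers.

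Several cases remain open. For families that are not independent, \eqref{eq:lower} is only a lower bound. Theorems~\ref{thm:error} and~\ref{thm:finite} do not limit how far the frame lies from the body, and this distance may be large where $\kappa$ is small. We have also not treated infinite crossing families of turning gaits, or crossing families on $SO(3)$ and $SE(3)$.

\end{document}
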